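# ALTERNATING MINIMIZATION AND THE POSSIBLE CAPACITIES OF INDECOMPOSABLE FINITE-STATE CHANNELS

Claude

*Autonomous unpublished manuscript*

## Summary

We ask which real numbers are capacities of indecomposable finite-state channels with rational transition probabilities. Alternating minimization computes $d$ binary digits of any such capacity in space $2^{O(d)}$. We prove a nearly matching converse: every nonnegative number that can be computed to $d$ digits in space $O(2^{d/(\log d)^6})$ is exactly the capacity of such a channel. For numbers at least $10$, the channel can be chosen to forget its state with probability at least $1/4$ at each use.

In particular, there is one fixed channel with this forgetting property whose capacity cannot be computed in space $O(2^{d/(\log d)^7})$. No complexity-theoretic hypothesis is used.

*AMS subject classifications.* Primary 94A40. Secondary 68Q17, 94A17, 65K10.

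*Key words and phrases:* alternating minimization, informational divergence, finite-state channel, capacity, computable real number, space complexity.

## 1. Introduction

Csiszár and Tusnády (1984) identified the capacity algorithm of Arimoto (1972) and Blahut (1972) with alternating minimization of informational divergence between two convex sets. For a channel with memory, the procedure can be applied to blocks. The general error bound then calls for blocks of length about $1/\varepsilon$ to reach accuracy $\varepsilon$, and hence for exponentially many variables. One might expect a far better method for any given channel that forgets its past quickly. We show that, in terms of storage, this expectation is false.

A *finite-state channel* is a stochastic matrix $W(y,\sigma'|x,\sigma)$ with finite sets of inputs $x$, outputs $y$ and states $\sigma$. It is *indecomposable* if, for some $n_0$, every input word of length $n_0$ admits a final state that has positive probability from every initial state (Gallager (1968), Theorem 4.6.3). Its capacity, without feedback, is then

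$$
C(W)=\lim_{n\to\infty}\frac1n\max I(X^n;Y^n), \tag{1.1}
$$

whatever the initial state. Logarithms are to base $2$. We call $W$ *forgetful* if for each input letter there is a state that is entered with probability at least $1/4$ from every state.

Let $\mathcal C$ be the set of capacities of indecomposable channels with rational transition probabilities. Let $\mathcal S(g)$ be the set of reals $\alpha\ge0$ for which some Turing machine, given $d$, finds a rational within $2^{-d}$ of $\alpha$ in space $O(g(d))$. Our main result, contained in Theorems 1 and 4, is

$$
\mathcal S\big(2^{d/(\log d)^6}\big)\ \subset\ \mathcal C\ \subset\ \mathcal S\big(2^{cd}\big), \tag{1.2}
$$

where $c$ is an absolute constant. The channels constructed are large, and their size depends on $\alpha$. We do not know whether the logarithmic factor can be replaced by a constant.

For noiseless finite-state constraints, positive capacities are logarithms of algebraic numbers, described by Lind (1984). Hochman and Meyerovitch (2010) characterized the entropies of two-dimensional constraints by a computability condition. By (1.2), noise produces a comparable phenomenon in one dimension.

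Elkouss and Pérez-García (2018) proved that the capacity of general finite-state channels is uncomputable; see also Boche, Schaefer and Poor (2020). The closest result to ours is due to Douglas and Mghirbi, who used that construction to realize every lower semicomputable number in $[0,1]$ as a capacity. (We rely on the account in arXiv:2612.51166.) Those channels can retain their state indefinitely. Agarwal (2017) proved PSPACE-hardness for a class of channels with feedback, with the channel as the input of the problem. On the algorithmic side, Vontobel, Kavčić, Arnold and Loeliger (2008) and Han (2015) gave iterative methods for optimizing Markov inputs.

Section 2 proves the second inclusion in (1.2). The first rests on the identity

$$
I(X;Y)=\sum_xP(x)D(W_x\|Q)-D(PW\|Q), \tag{1.3}
$$

by which each input word imposes a linear inequality on the logarithm of the optimal output distribution. Section 3 builds a channel for which these inequalities can be prescribed. Section 4 chooses them so that they carry out infinitely many computations, each using a stretch of random output letters as its tape. These stretches are exponentially longer than the range of a single inequality. Section 5 determines the capacity exactly and lets the $k$-th computation correct the error left by the earlier ones. Section 6 gives applications.

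Several tools are borrowed. The computations use the arithmetization of Lund, Fortnow, Karloff and Nisan (1992) and Shamir (1992), with the degree reduction of Shen (1992). Computing on a tape that is already full recalls the catalytic computation of Buhrman et al. (2014). We also use Turakainen's (1969) simulation of signed matrix products by stochastic automata, a free-group encoding of stacks as in Kambites (2009), and a probability measure of Shearer (1985).

## 2. Alternating minimization for channels with memory

Let $C_n$ be the maximum in (1.1), for a fixed initial state.

**Lemma 1.** *If $W$ is indecomposable, then $C_n=nC(W)+O(1)$.*

*Proof.* Couple two runs with the same input and different initial states. In each group of $n_0$ steps they can be made to merge with a fixed positive probability. Their outputs therefore agree after a time $T$ with bounded mean and entropy. For any input distribution, the two mutual informations differ by at most $H(T)+ET\log|Y|$.

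By Theorem 4.6.1 of Gallager (1968), $nC(W)$ lies between $\max_P\min_\sigma I$ and $\max_P\max_\sigma I$, up to the logarithm of the number of states. The assertion follows. □

**Theorem 1.** *There is an absolute constant $c$ such that $\mathcal C\subset\mathcal S(2^{cd})$.*

*Proof.* Regard $n$ uses of $W$ as a memoryless channel $V$ with $M=|X|^n$ inputs. Starting from the uniform distribution, alternating minimization gives

$$
P_{j+1}(x)=P_j(x)\,2^{D(V_x\|P_jV)-c_j},
$$

where $c_j$ is the normalizing constant. It is a value of the function maximized in formula (5.8) of Csiszár and Tusnády (1984), so $c_j\le C_n$. For an optimal $P^*$, (1.3) gives Arimoto's inequality

$$
D(P^*\|P_j)-D(P^*\|P_{j+1})\ge C_n-c_j .
$$

Thus the average of $c_0,\dots,c_{T-1}$ is within $(\log M)/T$ of $C_n$. By Lemma 1, it suffices to take $n,T=O(2^d)$.

The map $\log P_j\mapsto\log P_{j+1}$ is $4$-Lipschitz in the supremum norm, and $\log P_j\ge-(j+1)\log M$. Hence numbers with polynomially many bits in $n+T$ suffice. Compute each coordinate of $\log P_{j+1}$ by running through input and output words, recomputing coordinates of $\log P_j$ when they are needed. The recursion has depth $T$, and each level uses space polynomial in $n+T$, with an absolute exponent. □

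## 3. Channels that enforce linear inequalities

A *matrix function* of a word is a function

$$f(w_1\dots w_\ell)=\lambda M(w_1)\cdots M(w_\ell)\rho,$$

with integer matrices $M(\cdot)$ and integer vectors $\lambda,\rho$. Direct sums and tensor products show that these functions form a ring. It contains the indicators of regular languages.

**Lemma 2.** *Let $\mathcal L$ be accepted in linear time by a nondeterministic multitape Turing machine. There is a matrix function $f\ge0$ of pairs of words of equal length such that a nonempty word $w$ lies in $\mathcal L$ iff $f(w,w')=0$ for some "witness" $w'$.*

*Proof.* Replace the tapes by stacks. Load the input onto one of them, and require all stacks to be empty on acceptance.

Take the free group on the stack letters and one more letter $g$. Encode a push of $a$ by $ga$, and a pop of $a$ by $g^{-j}a^{-1}$ with any $j\ge0$. Allow a final factor $g^{-j}$. A legal history that empties the stack has an encoding of linear length with product $1$.

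Conversely, suppose that in some pop the letter $a^{-1}$ does not cancel on arrival, and take the last such pop. After each later operation, the reduced word is $ua^{-1}v$, where $v$ is positive and is either empty or starts with $g$. The final product is therefore not $1$. If every pop does cancel on arrival, the history is legal. Thus product $1$ certifies a legal history that empties the stack.

The witness lists the transitions and encoded operations, a bounded number per position. Agreement with the finite control is a regular condition. Embed the free group in $SL_2(\mathbb Z)$. The entries of the product for each stack are matrix functions; for the input stack, multiply the loading product by the witness product. Let $f$ be the indicator of failure of the regular condition, plus the sum of the squared entries of the differences between these products and the identity. □

We now define a channel $W_p$ for each binary word $p$. It uses one fixed language $\mathcal L$, specified in Section 4, and the corresponding function $f$.

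**Inputs.** An input letter consists of:

- a *layout letter* $s_i\in\{0,1,2,\#\}$;
- three *tape symbols* in $\{0,1,\star\}$;
- ten message bits and an end flag;
- for each sign $\pm$, a *template letter*, made of one symbol from $\{0,1,[\,,]\}$ and three from $\{0,1,\text{blank}\}$;
- a digit in $\{-1,0,1\}$, a program letter in $\{0,1,\text{blank}\}$, and a witness letter.

The end flags cut the input into *segments*. The digits of a segment $e$, read in base $2$, define an integer $\operatorname{val}(e)$. The function $f$ ignores the message bits.

**Outputs.** An output letter consists of $s_i$, three tape bits $z_i$, a letter $\kappa_i\in\{0,1,[\,,]\}$, a string $\xi_i$ of fixed length, a sign $\epsilon_i$, and ten further bits. The bits $z_i$ copy the tape symbols, with each $\star$ replaced by a fair bit. The $\kappa_i$ and $\xi_i$ are uniform. All these random choices are independent.

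A *pattern* is a word $[w]$, with $w$ nonempty and binary, at a specified position. It *occurs* if $\kappa$ agrees with it there. Distinct overlapping patterns cannot both occur. For a pattern $\nu$, let $1_\nu$ indicate its occurrence, and let $\chi_\nu$ be $1_\nu$ times the sign at its last position.

Suppose that the first track of a template reads $w]$ or $[w$ along a segment. The template then *names* the pattern obtained by adding the missing bracket just outside the segment. It *fires* if that pattern occurs and $z$ agrees with its nonblank tape entries. In that case the last sign of the pattern is set to the sign of the template, with precedence to $+$. Different segments cannot name the same pattern. All signs not set in this way are independent and fair.

**Payoffs.** At the end of a segment $e$ of length $\ell$, the channel forms a *payoff*. It is the sum of three variables in $\{-1,0,1\}$ with means

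$$
-\gamma^\ell f(e),\qquad \beta^\ell\operatorname{val}(e),\qquad -2^{-\ell}f_p(e). \tag{3.1}
$$

Here $f_p(e)=1$ if $\ell>1$ and the program track is not $p$ followed by blanks, and $f_p(e)=0$ otherwise. At other positions the payoff is $0$.

To obtain the first variable, absorb the end vectors into the first and last matrices of the product. Let $\Lambda$ be a power of two exceeding all absolute row sums. Using $\xi$, follow a random path of indices, going from $a$ to $b$ with probability $|M_{ab}|/\Lambda$. Abandon the path with the remaining probability, and also whenever $\kappa_i$ is a bracket. A completed path pays minus the product of the signs of its entries. This gives $\gamma=1/(2\Lambda)$.

The same method gives the second variable, with $\beta=\gamma/32$. The third comes from a deterministic automaton, also abandoned at brackets. The constants $\gamma$ and $\beta$ do not depend on $p$.

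Finally, at each position the channel delivers the first

$$
3+(\text{number of }\star\text{'s})+\mathbf 1\{\text{the sign is fair}\}+\text{payoff}
$$

message bits, and replaces the others by fair bits.

All this requires finitely many states and dyadic transition probabilities. When $\kappa_i$ is a closing bracket, all paths and template comparisons end, and the next state depends only on the current end flag. Thus $W_p$ is forgetful. We start it at the beginning of a segment, with nothing pending.

The state is determined by past inputs and outputs. Given the input, each output bit in turn is either determined or fair, and the number of determined bits at a position is $9$ plus the payoff. With $Q_0$ the uniform distribution on output words of length $n$, this gives

$$
D(W_x\|Q_0)=9n+E_x(\text{total payoff}). \tag{3.2}
$$

Different computations will ask for overlapping segments. The following form of Shearer's construction resolves these conflicts; see also Scott and Sokal (2005).

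**Lemma 3.** *Consider a finite family of intervals $e$, of lengths $|e|$, such that for each $e$ the sum of $2^{-|e'|}$ over the other intervals meeting $e$ is at most $|e|/2$. There is a random subfamily of disjoint intervals that contains each given disjoint subfamily $\Gamma$ with probability $\prod_{e\in\Gamma}4^{-|e|}$.*

*Proof.* For a subfamily $H$, let

$$A(H)=\sum_\Gamma\prod_{e\in\Gamma}(-4^{-|e|}),$$

the sum being over its disjoint subfamilies. For $e\in H$ we have $A(H)=A(H\setminus e)-4^{-|e|}A(H')$, where $H'$ consists of the members of $H$ disjoint from $e$.

We claim that $A(H)\ge(1-2^{-|e|})A(H\setminus e)>0$. Indeed, induction and the inequality $1-t\ge4^{-t}$ on $[0,1/2]$ give $A(H\setminus e)\ge2^{-|e|}A(H')$, which proves the claim.

Give a disjoint subfamily $\Gamma$ the probability $A(H_\Gamma)\prod_{e\in\Gamma}4^{-|e|}$, where $H_\Gamma$ consists of all intervals disjoint from $\Gamma$. Inclusion–exclusion gives the assertion, including total mass $1$. □

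## 4. A system of inequalities that computes

Put $k_0=|p|$, assumed larger than a suitable absolute constant. For each *level* $k\ge k_0$, set

$$
m=2\cdot3^k,\quad G=k^4m,\quad \ell=k^5m,\quad S=2^{\lfloor m/8\rfloor},\quad N=S^3,\quad r=4^{\ell+1}2^{6m}\beta^\ell .
$$

We add the subscript $k$ when needed. Let $F$ be the field with $2^m$ elements, represented by the irreducible polynomial $X^m+X^{m/2}+1$. Its arithmetic takes time $O(m\log m\log\log m)$ (Schönhage (1977)). We identify $a\in F^3$ with a polynomial of degree at most $2$.

Fix a universal one-tape machine whose space overhead is a constant factor for each program. Let $\Phi_k(b)$ indicate that it accepts, within $S$ cells, when running $p$ on the data $p,k,b_1,\dots,b_S$. For fair bits $b_j$, put

$$\theta_k=\Pr\{\Phi_k(b)=1\}.$$

We evaluate $\Phi_k$ by a sequence of functions $F_t$ with values in $F^3$. Their arguments are $v_1,\dots,v_N\in F$ and $b_1,\dots,b_N\in\{0,1\}$. Step $t$ has an address $j=j(t)$. We start with $j(0)=1$ and $F_0=(1,0,0)$, and allow the following steps.

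- A *compute* step sets $F_t=h_t(F_{t-1},v_j,b_j)$.
- A *move* changes the address by $\pm1$ and sets $F_t=F_{t-1}$. It is followed by $G$ compute steps that change nothing. No other step changes the address.
- A *test* step $t$ is followed by a *line* step $t+1$. Here $F_{t-1}=(\phi,0,0)$, with $\phi$ of degree at most $2$ in $v_j$, and $F_{t+1}$ is the coefficient vector of $\phi$ in $v_j$.
- The last step $K$ is the *output* step, with $F_{K-1}=(\Phi_k(b),0,0)$.

**Lemma 4.** *There is such a sequence with $K<2^{m-2}$ that visits all $N$ addresses. Its addresses and step types depend only on $k$. Steps have names of length $O(m)$ from which, given $p$, one can find the preceding step, the type and the address, and evaluate $h_t$, in time $O(\ell)$.*

*Proof.* Use the formula of Stockmeyer and Meyer (1973). Make the accepting configuration unique and stationary. For a suitable $D=O(S)$, take the prefix

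$$
\exists X_D,Y_D\ \exists Z_D\,\forall c_D\,\exists X_{D-1},Y_{D-1}\cdots\exists Z_1\,\forall c_1\,\exists X_0,Y_0 ,
$$

where capitals denote configurations and the $c_i$ are bits. The clauses say that:

- $X_D$ is initial and $Y_D$ is accepting;
- $(X_{i-1},Y_{i-1})$ equals $(X_i,Z_i)$ if $c_i=0$, and $(Z_i,Y_i)$ if $c_i=1$;
- $Y_0$ follows $X_0$ in one step.

There are $O(S^2)$ variables and clauses, and the $b_j$ are free. Pad to $N$ variables $v_j$ and $N$ clauses. Variables and clauses are indexed by a bounded number of binary counters, so their incidence is decided by comparisons, increments and table look-ups.

Keep a multilinear polynomial $\phi$, initially $1$, in the first coordinate. For each clause, sweep through the addresses and accumulate in the second coordinate the product $\omega$ of $1-\lambda$ over its literals $\lambda$. For a dummy clause take $\omega=0$. Replace $\phi$ by $\phi(1-\omega)$ and clear the second coordinate. Then restore multilinearity: at each address obtain the coefficient vector $a$ by a test and a line step, and replace $\phi$ by $(1-v_j)a(0)+v_ja(1)$.

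Next eliminate the quantifiers, innermost first. At the corresponding address replace $\phi$ by $a(0)a(1)$ or by $1-(1-a(0))(1-a(1))$, and restore multilinearity again.

Individual degrees never exceed $2$, and the final polynomial is the constant $\Phi_k(b)$. There are $O(N^2G)$ steps, which we name by their loop counters. □

Call $a\in F^3$ *true* at a test step if $a(v_j)=\phi$, at the output step if $a=F_{K-1}=(1,0,0)$, and at any other step if $a=F_t$. The numbers of true vectors are $2^{2m}$, $\Phi_k(b)$ and $1$, respectively. Truth at step $t$ involves only addresses up to $J(t)=\max_{t'\le t}j(t')$.

**Zones.** Fix a finite layout word $s$, extended by zeros in both directions. A *$k$-cell* is a position at which the word $\#\operatorname{bin}(k)\#$ ends. Different levels have disjoint sets of cells. A *leader* is a $k$-cell with no $k$-cell among the preceding $G$ positions.

A *register* consists of $m$ consecutive $k$-cells such that the next $k$-cell is within distance $G$ of the first. Its position is that of its first cell. Its three tape tracks hold an element $v\in F$, a word whose first bit is $b$, and a *pointer* $q\in\{0,1\}^m$. Two registers are *adjacent* if one starts at the $k$-cell following the other.

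Starting at a leader, take successive groups of $m$ $k$-cells for as long as they are registers, stopping after at most $N$. These registers $R_1,\dots,R_J$ form a *zone*. All zones are disjoint, since a zone contains no leader other than its first cell.

**Nodes.** A *node* is a triple $\nu=(R,t,a)$, with $R$ any register, $t$ a step and $a\in F^3$. Its *place* is the position of $R$, with one exception. Suppose the latest move was step $t-h$, with $0\le h<G$. Then the node is defined only if $R$ has an adjacent register $R'$ on the side from which the move came. Its place is reached from the position of $R'$ by $h$ unit steps towards that of $R$, stopping on arrival.

We identify the node with a pattern of length $\ell+1$ that starts $4G$ positions before its place. The binary word of the pattern encodes $t$, $a$ and the offset of $R$, padded with zeros. Distinct nodes have distinct patterns.

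Given the tape bits $z$, call the node *active* if:

- $R$ is the $j(t)$-th register of a zone with at least $J(t)$ registers;
- $q_{j(t)}$ is the only zero among the pointers $q_1,\dots,q_{J(t)}$ of that zone;
- $a$ is true at step $t$ for the contents of that zone.

Define

$$
V_\nu(z)=\begin{cases}(2^{m-1}-t)\,r&\text{if $\nu$ is active},\\0&\text{otherwise}.\end{cases} \tag{4.1}
$$

For given $z$, all active nodes of a zone belong to its first register with pointer zero. Their patterns overlap, so at most one of them occurs.

**Rules.** A *rule* specifies nodes $\nu^+,\nu^-$ and assignments $c^+,c^-$ to tape bits of their registers. There are six kinds. Unless stated otherwise, $c^+=c^-$ is an arbitrary assignment to all bits of $R$, with values $v,b,q$.

| Step $t$ | $\nu^+$ | $\nu^-$ | Conditions |
|---|---|---|---|
| $0$ | $(R,0,F_0)$ | none | $R$ starts at a leader; $q=0$ |
| compute | $(R,t,h_t(a,v,b))$ | $(R,t-1,a)$ | |
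| test | $(R,t,a)$ | $(R,t-1,(a(v),0,0))$ | |
| line | $(R,t,a)$ | $(R,t-1,a)$ | $v$ is left unassigned |
| move | $(R,t,a)$ | $(R',t-1,a)$ | see below |
| output |  $(R,K,a)$ | $(R,K-1,a)$ | $a=(1,0,0)$ |

For a move, $c^+$ assigns all bits of $R$ and $R'$, with pointer zero in $R$ and nonzero in $R'$. The assignment $c^-$ exchanges the two pointers.

Put $\rho=2^{m-1}$ for step $0$ and $\rho=-1$ otherwise. To a rule $e$ we attach the function

$$
D_e=\mathbf 1\{z\text{ agrees with }c^+\}\chi_{\nu^+}-\mathbf 1\{z\text{ agrees with }c^-\}\chi_{\nu^-}
$$

and the inequality

$$
E(V_{\nu^+}\,|\,c^+)-E(V_{\nu^-}\,|\,c^-)\ \ge\ \rho r. \tag{4.2}
$$

Here the unassigned bits of the rule's registers are fair, and all bits outside these registers are fixed. Terms with a missing node are zero. A *cube* for $e$ is a set obtained by fixing the bits of a zone outside the registers of $e$.

Write $c(V)=\log\frac{2^V+2^{-V}}2$ and $\tau(V)=\frac{2^V-2^{-V}}{2^V+2^{-V}}$, so that $2^{\pm V-c(V)}=1\pm\tau(V)$. For a zone $\zeta$, let

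$$
U_\zeta(z)=4^{-\ell-1}\sum_{\nu}c(V_\nu(z)),\qquad u_\zeta=2^{U_\zeta},
$$

the sum being over the nodes of its registers. At most $2^{3m}$ of them are active, and $V_\nu\le1$. Hence $0\le U_\zeta\le2^{-\ell}$.

**Lemma 5.** (i) *Inequality (4.2) holds for every rule and all values of the outside bits.*

(ii) *For each zone $\zeta$ there are numbers $\lambda_{e,A}\ge0$, indexed by rules $e$ within $\zeta$ and cubes $A$ on which (4.2) is an equality, such that*

$$
u_\zeta\sum_\nu\tau(V_\nu)\chi_\nu=\sum_{e,A}\lambda_{e,A}1_AD_e,\qquad 4^\ell\sum_{e,A}\lambda_{e,A}1_A\le1. \tag{4.3}
$$

*Proof.* (i) At step $0$ there is equality. At any later step other than a line step, activity of $\nu^-$ under $c^-$ implies activity of $\nu^+$ under $c^+$, which gives (4.2).

At a line step, the conditions on the zone and its pointers are the same for both nodes. If they fail, both terms vanish. If they hold and $a=F_t$, both nodes are active for all $v$, and there is equality. If they hold and $a\ne F_t$, then $\nu^-$ is active for at most two values of $v$, so $E(V_{\nu^-}|c^-)\le r$.

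(ii) Each active pair $(\nu,z)$ with $t>0$ has a unique active predecessor $(\nu',z')$ under the rules. Here $z'=z$, except that a move exchanges two pointers. Following predecessors back to step $0$ writes $1_{\{z\}}\chi_\nu$ as a sum of differences $1_{\{z\}}\chi_\nu-1_{\{z'\}}\chi_{\nu'}$ and one initial term. Multiply by $u_\zeta(z)\tau(V_\nu(z))$ and sum over all active pairs.

A given pair lies on at most $2^{3m}$ of these chains, because it determines the tape at each later step. Each coefficient is therefore at most $2^{4m+1}r$.

Except at line steps, each difference already has the form $1_AD_e$. At a line step, the true vector does not depend on $v_j$. Neither does its coefficient, since $u_\zeta$ and the numbers of true vectors at later steps are independent of all the $v$'s. The differences along a line thus combine into one multiple of $1_AD_e$.

All rules used give equality in (4.2). A given $z$ lies in the cubes of $2^{O(m)}$ rules, so the left side of the last inequality in (4.3) is at most $2^{O(m)}(16\beta)^\ell\le1$. □

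**The language $\mathcal L$.** It contains the *idle* segments, of length one and with digit $0$. It also contains the segments representing a rule, for the word $p$ on the program track and a level $k\ge|p|$, as follows.

The two patterns of a rule start at most one position apart. If they start at different positions, the segment is their intersection. Otherwise, and at step $0$, it is the pattern interval without its last position. Its length is $\ell$. We require that:

- the templates name $\nu^\pm$ and carry $c^\pm$, a missing node having a template that names nothing;
- all tape symbols in the rule's registers are $\star$;
- $\operatorname{val}(e)=\rho\,2^{6m-w}$, where $w$ is the number of bits assigned by $c^+$.

Other tape symbols are unrestricted.

The segment contains all layout letters needed to recognize the registers and, at step $0$, the leader. Its $k$-cells can be marked in linear time. By Lemma 4, the rule can be guessed and checked in linear time. Thus Lemma 2 applies to $\mathcal L$. Note that $\mathcal L$ does not involve $r$ or $\beta$, and serves all $p$ at once.

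## 5. The capacity and its adjustment

Put $\Xi_\zeta=Eu_\zeta(z)$, for fair tape bits. This number depends only on the level $k$, the number $J$ of registers, and $\theta_k$. It is independent of $\theta_k$ if $J<N$, and is affine and increasing in $\theta_k$ if $J=N$. By Lemma 4, its expression does not otherwise involve $p$. We use that expression for arbitrary $\theta_k\in[0,1]$.

For a uniformly random layout word of length $n$, set

$$
Z_n(\theta)=E\prod_\zeta\Xi_\zeta,\qquad \Pi(\theta)=\lim_{n\to\infty}\frac1n\log Z_n(\theta).
$$

**Lemma 6.** (i) *The limit exists, and $0\le\Pi<1/2$. It is nondecreasing and $1$-Lipschitz in each $\theta_k$. Deleting the levels $k$ and above, or changing their parameters, changes it by at most $2^{1-\ell_k}$.*

(ii) *For an absolute integer $A_0$, raising $\theta_k$ from $0$ to $1$ raises $\Pi$ by at least $\delta_k=2^{-A_0\ell_k}$, whatever the other parameters.*

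(iii) *Given the parameters, $\Pi$ can be computed to $d$ digits in space polynomial in $d$.*

*Proof.* (i) The factor of a level-$k$ leader has logarithm in $[0,2^{-\ell_k}]$, and depends only on letters within distance $(N+2)G$. Changing a letter or cutting the word affects the factors at no more than $2^{m_k}$ positions. It therefore changes the logarithm of the product by at most

$$
\sum_{k\ge k_0}2^{m_k-\ell_k}<1/10. \tag{5.1}
$$

Hence $\log Z_n$ is additive up to an error of at most $1$. The limit exists, and $|\log Z_n-n\Pi|\le1$. The other claims follow from the corresponding bounds on the individual factors.

(ii) Set $\theta_k=0$, and give layout words probabilities proportional to $\prod\Xi_\zeta$. By (5.1), each value of a letter has conditional probability at least $1/5$ given all other letters, and hence also given the past. A position away from the ends is thus a leader with probability at least $5^{-2G}$.

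Given any past, each successive trial to spell $\#\operatorname{bin}(k)\#$ succeeds with probability at least $5^{-3}k^{-\log5}$. There are about $k^4m/\log k$ disjoint trials in $G$ positions. By Chernoff's bound, at least $m$ succeed except with probability $2^{-m}$. A leader therefore has a zone of $N$ registers with conditional probability at least $1/2$.

In such a zone, the pointer condition for the output step has probability $2^{-m}(1-2^{-m})^{N-1}$. Also $c(V)\ge V^2/4$ on $[0,1]$. Raising $\theta_k$ to $1$ thus raises $\log\Xi_\zeta$ by at least $2^{-O(\ell)}$. Jensen's inequality, applied to the ratio of the two values of $Z_n$, proves (ii).

(iii) Only levels with $\ell_k\le d+3$ matter. Their product of factors is computed by a weighted automaton whose states are lists of counters with $O(d^2)$ bits. Each factor is an explicit sum over the addresses of the first two zero pointers, and $U_\zeta$ is a sum over the steps. So the weights can be evaluated in polynomial space.

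Compute $Z_n$ for $n=2^{d+3}$ by $d+3$ squarings of the transition matrix, recomputing entries recursively. All entries are nonnegative, so floating-point numbers of polynomial length suffice. □

**Theorem 2.** *For every sufficiently long word $p$,*

$$
C(W_p)=9+\Pi(\theta_{k_0},\theta_{k_0+1},\dots).
$$

*Proof.* Define a function of the output by

$$
\psi=\sum_\nu\Big(\chi_\nu V_\nu(z)+(E1_\nu-1_\nu)\,c(V_\nu(z))\Big), \tag{5.2}
$$

where $E1_\nu=4^{-\ell-1}$ at the level of $\nu$. At most one active pattern occurs in each zone, so

$$
2^\psi=\prod_\zeta u_\zeta\Big(1+\sum_{\nu\text{ in }\zeta}\tau(V_\nu)\chi_\nu\Big). \tag{5.3}
$$

*Upper bound.* Restrict (5.2) to patterns contained in a block of length $n$. Let $Q$ be proportional to $2^\psi Q_0$. Averaging first over the signs shows that the normalizing constant is at most $Z_n$.

Fix any input word $x$. The tape $z$ is independent of $\kappa$, so the second terms in (5.2) have mean zero. The first term has mean zero unless some template names $\nu$. Thus $E_x\psi$ is a sum of contributions of segments. We compare each contribution with the expected payoff.

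Suppose that $f(e)=f_p(e)=0$. For an idle segment, both quantities vanish. Otherwise $e$ represents a rule, and the bits of its registers are fair. Conditioning on all other tape bits and using Lemma 5(i), its contribution is at least

$$
4^{-\ell-1}2^{-w}\rho r=\beta^\ell\operatorname{val}(e), \tag{5.4}
$$

which is its expected payoff.

For any other segment of length $\ell$, the expected payoff is at most $-\gamma^\ell+(2\beta)^\ell\le-(2\beta)^\ell$. Its contribution is zero unless $\ell$ is the length belonging to some level. In that case it is at least

$$-4^{-\ell-1}2^{m-1}r\ge-(2\beta)^\ell.$$

Only the first and last segments can name patterns outside the block. Hence $E_x\psi\ge E_x(\text{total payoff})-O(1)$. By (3.2),

$$
D(W_x\|Q)\le9n+\log Z_n+O(1)\quad\text{for every }x .
$$

Now (1.3) gives $C(W_p)\le9+\Pi$.

*Lower bound.* Keep only the levels up to some $k_1$, both in $\psi$ and in $Z_n$. Pad the block at both ends with a fixed number of positions having layout letter $0$, so that all patterns fit. We construct an input whose output density is $2^\psi/Z_n$, apart from these fixed letters.

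Choose the layout with probability proportional to $\prod\Xi_\zeta$. Choose the message bits, and the tape symbols outside zones, as fair bits. In each zone independently, make one of the following choices, where $\Pr$ is the uniform measure on its tape.

- With probability $4^\ell\lambda_{e,A}\Pr(A)/\Xi_\zeta$, put $\star$'s in the registers of $e$, fill in the other bits according to $A$, and *request* the segment representing $e$.
- With probability $\big(u_\zeta-4^\ell\sum\lambda_{e,A}1_A\big)(z)\Pr(z)/\Xi_\zeta$, use the bits $z$ and request nothing.

By (4.3), these numbers are nonnegative, and they add up to $1$.

Each requested segment contains a cell of its zone, and zones are disjoint. An interval of length $\ell$ therefore meets at most $\ell+2\ell_k$ requests of level $k$. Since $\sum_k(\ell+2\ell_k)2^{-\ell_k}\le\ell/2$, Lemma 3 applies. Grant the requests that it selects, supplying their witnesses, and fill the remaining positions with idle segments. The $\star$'s of refused requests stay in place.

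Given the granted requests and $z$, the density of $(\kappa,\epsilon)$ is the product of $1+D_e$ over those requests. If two requests overlap, each pattern of one overlaps and differs from each pattern of the other. Hence $D_eD_{e'}=0$. Expanding the product and averaging over the selection therefore gives exactly

$$
\prod_{e\text{ requested}}\big(1+4^{-|e|}D_e\big).
$$

Now average over the choice made in each zone. By (4.3), the zone contributes the factor

$$
\Xi_\zeta^{-1}\Big(u_\zeta+\sum\lambda_{e,A}1_AD_e\Big)=\Xi_\zeta^{-1}u_\zeta\Big(1+\sum_\nu\tau(V_\nu)\chi_\nu\Big).
$$

By (5.3), the output has the required density.

For every input used, (5.4) is attained with equality. Indeed, a zone has $\star$'s only in the registers of its one request, and (4.2) is an equality on the chosen cube. So $E\psi$ equals the expected total payoff. From (1.3) with $Q=Q_0$, and (3.2), we get

$$
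I(X;Y)=9n+E(\text{total payoff})-(E\psi-\log Z_n)+O(1)=9n+\log Z_n+O(1).
$$

Let $n\to\infty$ and then $k_1\to\infty$. □

**Theorem 3.** *Every $\alpha\ge10$ in $\mathcal S(2^{d/(\log d)^6})$ is the capacity of a forgetful channel with dyadic transition probabilities.*

*Proof.* For a given $k_0$, use Lemma 6(iii) to compute a dyadic number $B>0$ such that the remainder

$$\Delta(\theta)=\alpha-9-B-\Pi(\theta)$$

satisfies $0\le\Delta(0)\le\delta_{k_0}$.

We choose the parameters in order, keeping the later ones at zero. Suppose that $0\le\Delta\le\delta_k$ before $\theta_k$ is chosen, and write $\delta=\delta_{k+1}$. Let $\theta_k$ run through the multiples of $\delta/4$ in $[0,1)$, and evaluate $\Delta$ with error at most $\delta/8$. Take the largest multiple whose computed value is at least $\delta/8$, or take $0$ if there is none.

The new remainder is nonnegative. It is at most $\delta$, because $\Pi$ is $1$-Lipschitz in $\theta_k$ and because $\Delta\le0$ at $\theta_k=1$, by Lemma 6(ii). By Lemma 6(i), the resulting infinite sequence satisfies $\Delta(\theta)=0$.

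The computation of $\theta_k$, including all earlier parameters, needs $O(\ell_{k+1})=O(k^5m_k)$ digits of $\alpha$. It therefore uses space

$$
2^{O(m_k/k)}+\ell_k^{O(1)}=o(S_k),
$$

uniformly in $k_0\le k$.

Write a program that reads $p$ and $k$, sets $k_0=|p|$, and computes $\theta_k$. It accepts iff the binary fraction formed by the first $A_0\ell_{k+1}+2$ bits of $b$ is less than $\theta_k$. Pad this program to a word $p$ so long that, for all $k\ge|p|$, the universal machine runs it within $S_k$ cells. Its acceptance probabilities are then the chosen $\theta_k$.

Theorem 2 gives $C(W_p)=\alpha-B$. Place in parallel a memoryless erasure channel of capacity $B$ with dyadic probabilities. Capacities add, and the product is forgetful. □

To reach small values, we slow the channel down without making it periodic.

**Lemma 7.** *Let $W$ be a forgetful channel with dyadic probabilities and capacity $C$, and let $T\ge8$ be a power of two. There is an indecomposable channel with dyadic probabilities whose capacity $\alpha$ solves*

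$$
\sum_{g=T}^{2T-1}2^{C-\alpha g}=1. \tag{5.5}
$$

*Proof.* Add to each input letter a command, which is blank or belongs to $\{T,\dots,2T-1\}$. A nonblank command *counts* if the preceding $T-1$ commands were blank.

The new channel uses $W$ at the ticks of a clock, and outputs a blank at other times. At a tick, the time to the next tick is the value of the counting command, if there is one. Otherwise it is uniform on $\{T,\dots,2T-1\}$.

The set $\Theta$ of ticks is visible to the receiver and independent of the noise in $W$. By Lemma 1,

$$
I(X^n;Y^n)\le H(\Theta)+C\,E|\Theta|+O(1)\le\log\sum_\Theta2^{C|\Theta|}+O(1).
$$

Starting at a tick, the sender can choose $\Theta$ with probability proportional to $2^{C|\Theta|}$, and so attain this bound up to $O(1)$. Its growth rate is given by (5.5).

It remains to check indecomposability. Compare two runs with the same input. After $T$ steps they have the same counting commands, and these are at least $T$ apart. Unless the runs soon share a tick, a tick of one lies strictly between two consecutive ticks of the other. One of these three ticks, say at time $t$, has no counting command.

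From there, passing only through ticks without counting commands, three gaps can reach every time in $[t+3T+2,\ t+6T-5]$. This interval contains a tick of the other run. At a common tick, the clocks and the states of $W$ merge with positive probability. Thus any two initial states can reach a common state in bounded time. Merging them successively, all initial states can. □

**Theorem 4.** *Every $\alpha\in\mathcal S(2^{d/(\log d)^6})$ is the capacity of an indecomposable channel with dyadic transition probabilities.*

*Proof.* The case $\alpha=0$ is trivial. For $\alpha>0$, define $C$ by (5.5). Then $C\ge\alpha T-\log T\ge10$ for large $T$. Since $d+O(1)$ digits of $\alpha$ give $d$ digits of $C$, Theorem 3 applies to $C$. Lemma 7 completes the proof. □

## 6. Applications

**(A) A single channel with intractable capacity.** By the space hierarchy theorem for unary languages, there is a binary sequence $a_j$ computable in space $O(2^{j/(\log j)^6})$ but not in space $O(2^{4j/(\log j)^7})$. Apply Theorem 3 to

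$$\alpha=10+\sum_ja_j4^{-j}.$$

An approximation to $2j+3$ digits determines $a_j$. Hence *there is a forgetful channel with dyadic probabilities whose capacity is not in $\mathcal S(2^{d/(\log d)^7})$.* This applies also to algorithms designed for that one channel.

If the capacity of every such channel could be approximated in time polynomial in $1/\varepsilon$, the same construction would put every unary language of space complexity $2^{j/(\log j)^6}$ in time $2^{O(j)}$.

**(B) Finite formulas.** Consider a fixed finite sequence of minimizations and maximizations, over probability simplices, of a rational combination of entropies. Suppose that the probabilities in these entropies are polynomials in the variables, with rational coefficients. A grid search evaluates such an expression to $d$ digits in polynomial space. No expression of this kind equals the capacity in (A).

**(C) Familiar constants.** Theorem 4 covers every nonnegative number computable in polynomial space. Thus all nonnegative algebraic numbers, as well as $\pi$, $e$, $\zeta(3)$ and Euler's constant, are capacities in bits of indecomposable channels with dyadic probabilities.

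**(D) Exact comparison.** Given a Turing machine, let $\alpha=10+2^{-h}$ if it halts at step $h$, and $\alpha=10$ if it never halts. This number is computable with an explicit polynomial space bound, so the construction in Theorem 3 is effective. It is therefore undecidable whether a forgetful channel with dyadic probabilities has capacity exactly $10$.

## References

Agarwal, M.: PSPACE hardness of approximating the capacity of Markoff channels with noiseless feedback. arXiv:1703.08625, (2017).

Arimoto, S.: An algorithm for computing the capacity of arbitrary discrete memoryless channels. IEEE Trans. Inform. Theory 18, 14–20, (1972).

Blahut, R.E.: Computation of channel capacity and rate-distortion functions. IEEE Trans. Inform. Theory 18, 460–473, (1972).

Boche, H., Schaefer, R.F. and Poor, H.V.: Shannon meets Turing: non-computability and non-approximability of the finite state channel capacity. arXiv:2008.13270, (2020).

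Buhrman, H., Cleve, R., Koucký, M., Loff, B. and Speelman, F.: Computing with a full memory: catalytic space. Proc. 46th ACM STOC, 857–866, (2014).

Csiszár, I. and Tusnády, G.: Information geometry and alternating minimization procedures. Statistics & Decisions, Supplement Issue 1, 205–237, (1984).

Elkouss, D. and Pérez-García, D.: Memory effects can make the transmission capability of a communication channel uncomputable. Nature Communications 9, 1149, (2018).

Gallager, R.G.: Information Theory and Reliable Communication. Wiley, New York, (1968).

Han, G.: A randomized algorithm for the capacity of finite-state channels. IEEE Trans. Inform. Theory 61, 3651–3669, (2015).

Hochman, M. and Meyerovitch, T.: A characterization of the entropies of multidimensional shifts of finite type. Ann. of Math. 171, 2011–2038, (2010).

Kambites, M.: Formal languages and groups as memory. Comm. Algebra 37, 193–208, (2009).

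Lind, D.: The entropies of topological Markov shifts and a related class of algebraic integers. Ergodic Theory Dynam. Systems 4, 283–300, (1984).

Lund, C., Fortnow, L., Karloff, H. and Nisan, N.: Algebraic methods for interactive proof systems. J. ACM 39, 859–868, (1992).

Schönhage, A.: Schnelle Multiplikation von Polynomen über Körpern der Charakteristik 2. Acta Informatica 7, 395–398, (1977).

Scott, A.D. and Sokal, A.D.: The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. J. Stat. Phys. 118, 1151–1261, (2005).

Shamir, A.: IP = PSPACE. J. ACM 39, 869–877, (1992).

Shearer, J.B.: On a problem of Spencer. Combinatorica 5, 241–245, (1985).

Shen, A.: IP = PSPACE: simplified proof. J. ACM 39, 878–880, (1992).

Stockmeyer, L.J. and Meyer, A.R.: Word problems requiring exponential time. Proc. 5th ACM STOC, 1–9, (1973).

The uncomputability of Gaussian network capacity. Preprint, arXiv:2612.51166. (Reports Corollary 10.7 of Douglas and Mghirbi.)

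Turakainen, P.: Generalized automata and stochastic languages. Proc. Amer. Math. Soc. 21, 303–309, (1969).

Vontobel, P.O., Kavčić, A., Arnold, D.M. and Loeliger, H.-A.: A generalization of the Blahut–Arimoto algorithm to finite-state channels. IEEE Trans. Inform. Theory 54, 1887–1918, (2008).
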